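# Exact Hölder Thresholds for High-Order Leader-Follower Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking controllers for high-order nonlinear multi-agent systems usually assume a Lipschitz triangular nonlinearity. We determine how far this can be weakened when the leader is driven by an input and all $l\ge3$ states must be tracked along every closed-loop solution. For a Hölder exponent $\alpha>(l-2)/(l-1)$, a distributed controller with growing gain achieves tracking from first states alone, knowing neither the nonlinearity nor the leader's input. For $\alpha\ge(l-1)/l$, its inputs are bounded if the leader's is. We prove that both conditions are necessary for controllers with continuous or Filippov-type dynamics, even if they know the nonlinearity, all states and the leader's input. For digital controllers with arbitrary decision rules, the first condition remains necessary if the nonlinearity is unknown and time-varying. For the known nonlinearity of our counterexample, with one follower, exact full information and bounded leaders, digital controllers can track if and only if $\alpha>1/2$, whatever the order.

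## 1 Introduction

In a leader-follower multi-agent system (MAS), the followers must reproduce the motion of a leader that most of them cannot observe. The high-order problem was introduced for integrator chains in [1] and later extended to nonlinear agents, for example in [2]. Yan, Yang and Fang [3] treat a demanding version in which the leader is driven by an input, the nonlinearity is lower triangular, and only the first state of each agent is measured. They obtain convergence of all states when the nonlinearity is known and globally Lipschitz, with constants that satisfy a small-gain condition.

Results for a single plant suggest that less is needed. High-gain domination handles arbitrary linear growth rates [4], and homogeneous designs admit certain fractional powers [5]. The closest work is that of Bernard, Praly and Andrieu [6] on observers. They give Hölder exponents under which a high-gain observer has arbitrarily small error, and larger ones under which a homogeneous observer converges. They also escape these restrictions by cascading observers. For estimation, then, the exponents limit particular designs and not the problem itself.

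We show that for tracking they limit the problem itself, and make three contributions.

First, we extend the result of [3] to unknown nonlinearities of Hölder exponent $\alpha>(l-2)/(l-1)$, at the price of a gain that grows without bound (Theorem 1). This part adapts known high-gain techniques.

Second, and mainly, we prove a converse for *regular* controllers, a class that contains continuous, adaptive, time-varying and sliding-mode designs (Theorem 2). At or below the threshold there is a bounded, time-invariant, known nonlinearity for which every such controller has a solution that fails to track. Bounded inputs require $\alpha\ge(l-1)/l$. These results allow a separate exponent for every argument of every nonlinear term. The proof rests on the driven leader of [3]: a leader that is being tracked can steer its follower exactly onto a point where solutions branch.

Third, we examine *digital* controllers, which may make discontinuous decisions. They cannot lower the threshold for unknown time-varying nonlinearities (Theorem 3). On our known counterexample, with one follower, exact full information and bounded leaders, their threshold is exactly $1/2$ (Theorem 4). Hence regularity cannot be dropped from Theorem 2. To our knowledge, Theorems 2–4 have no counterpart in the tracking literature.

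Two further lines of research are related. 1) *Topological obstructions.* Brockett's condition [7] constrains continuous and Filippov feedback [8], while sampled discontinuous feedback escapes it [9]. Lizárraga [10] gives obstructions to stabilizing all feasible trajectories of a smooth system. Our agents are perturbed integrator chains, and the obstruction disappears when the exponent is raised. 2) *Regularization by noise.* Chaudru de Raynal and Menozzi [11] insert Peano's non-uniqueness example into a chain of integrators to find almost sharp exponents for weak uniqueness. We use the same kind of nonlinearity and scaling comparison. The additional difficulty is that a controller may try to keep the follower away from the singular point.

Section 2 fixes notation. Section 3 presents the controller and its convergence, and Section 4 the lower bounds. Section 5 analyzes the counterexample under digital control, and Section 6 concludes.

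## 2 Notation

The leader is node $0$ and the followers are nodes $1,\dots,N$ of a directed graph. We have $a_{ij}>0$ if follower $i$ receives data from follower $j$, and $b_i>0$ if it receives data from the leader. All other weights are zero. Let $L$ be the follower Laplacian and $H=L+\mathrm{diag}(b_1,\dots,b_N)$. Every follower is assumed reachable from the leader, so the eigenvalues $\lambda_i(H)$ have positive real parts [12].

The unit vectors of $\mathbb R^l$ are $\iota_1,\dots,\iota_l$, and $S$ is the $l\times l$ matrix with ones on the superdiagonal and zeros elsewhere. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $r^+=\max\{r,0\}$. Constants in $O(\cdot)$ may depend on the solution. Bounds on inputs hold almost everywhere.

## 3 Leader-Follower Tracking with Hölder High-Order Dynamics

### 3.1 Problem Formulation

Let $l\ge3$. Agent $i=0,\dots,N$ obeys

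$$\dot x_{i,m}=x_{i,m+1}+f_m(t,\overline{x_{i,m}}),\qquad m=1,\dots,l,\tag{1}$$

where $\overline{x_{i,m}}=(x_{i,1},\dots,x_{i,m})$ and $x_{i,l+1}=u_i$ is the input. The model of [3] is the time-invariant case. Put $e_{i,m}=x_{i,m}-x_{0,m}$ for $m\le l+1$. We keep the assumption of [3] on the leader and weaken the one on $f$.

**Assumption 1.** The input $u_0$ is continuously differentiable and $\dot u_0$ is bounded.

**Assumption 2.** The functions $f_m$ are continuous and, for given exponents $\alpha_{mk}\in(0,1]$ and some $\rho\ge0$,

$$|f_m(t,\xi)-f_m(t,\eta)|\le\rho\sum_{k=1}^m\big(|\xi_k-\eta_k|^{\alpha_{mk}}+|\xi_k-\eta_k|\big).$$

Solutions need not be unique. A *run* is any Carathéodory solution of the closed loop whose $u_0$ satisfies Assumption 1. A controller is *complete* if no run is unbounded on a bounded interval. It *achieves tracking* if it is complete and, on every run, $e_{i,m}(t)\to0$ for all $i$ and all $m\le l$. A leader is *bounded* if $x_0$, $u_0$ and $\dot u_0$ are bounded.

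The results depend on the exponents through one number,

$$\nu=\min_{1\le k\le m\le l}\Big(k-1+\frac{m+1-k}{1-\alpha_{mk}}\Big),\tag{2}$$

where a term with $\alpha_{mk}=1$ is infinite. If all exponents equal $\alpha$, then $\nu=1/(1-\alpha)$.

### 3.2 The Proposed Algorithm

Follower $i$ keeps estimates $\hat e_{i,1},\dots,\hat e_{i,l}$ of its tracking errors and transmits the single scalar $\hat x_{0,i}=x_{i,1}-\hat e_{i,1}$. With $\hat e_{i,l+1}=u_i$, it implements

$$\begin{aligned}
\dot{\hat e}_{i,m}&=\hat e_{i,m+1}+c_m\theta^m\Big[\sum_{j}a_{ij}(\hat x_{0,i}-\hat x_{0,j})+b_i(\hat x_{0,i}-x_{0,1})\Big],\\
u_i&=-\sum_{m=1}^lK_m\theta^{l+1-m}\hat e_{i,m}.
\end{aligned}\tag{3}$$

Here $\theta(t)\ge1$ is continuously differentiable, $\theta\to\infty$ and $\dot\theta/\theta^2\to0$. The row $K$ and the column $c$ are chosen so that $S-\iota_lK$ and all $S-\lambda_i(H)c\iota_1^\top$ are Hurwitz.

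The Riccati design of [13] supplies such a $c$. Let $\Pi>0$ solve $S\Pi+\Pi S^\top-\Pi\iota_1\iota_1^\top\Pi+I=0$, and take $c=\Pi\iota_1/\min_i\operatorname{Re}\lambda_i(H)$. Each $A=S-\lambda_i(H)c\iota_1^\top$ then satisfies $A\Pi+\Pi A^*\le-I$.

**Remark 1.** The structure of (3) is that of [4] with a growing gain. One-scalar exchange also occurs in distributed differentiators [14]. The controller uses neither $f$ nor $u_0$, but it relies on noise-free measurements. •

### 3.3 Convergence Analysis

**Theorem 1.** *Under Assumptions 1 and 2, controller (3) is complete. If $0<\gamma\le\min\{\nu,l\}$ and $u_0=O(\theta^{l-\gamma})$, then every run satisfies*

$$e_{i,m}=O(\theta^{m-1-\gamma})\quad(m\le l),\qquad u_i=O(\theta^{l-\gamma}).\tag{4}$$

*In particular, for $\theta=(1+t)^2$ the first $\min\{l,\lceil\nu\rceil\}$ errors of every follower tend to zero. If $\nu\ge l$ and $u_0$ is bounded, all inputs are bounded.*

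**Proof:** The closed loop grows at most linearly in the state on bounded time intervals, so it is complete. Define

$$\varepsilon_{i,m}=\theta^{\gamma+1-m}e_{i,m},\qquad\tilde\varepsilon_{i,m}=\theta^{\gamma+1-m}(e_{i,m}-\hat e_{i,m}),$$

and stack them as $\zeta=(\varepsilon,\tilde\varepsilon)$. Since $\hat x_{0,i}-x_{0,1}=e_{i,1}-\hat e_{i,1}$, we obtain

$$\dot\zeta=\theta F\zeta+\frac{\dot\theta}{\theta}D\zeta+\theta\begin{bmatrix}\ell\\ \ell\end{bmatrix},\qquad
F=\begin{bmatrix}(S-\iota_lK)\otimes I&\iota_lK\otimes I\\0&S\otimes I-c\iota_1^\top\otimes H\end{bmatrix}.$$

Here $F$ is Hurwitz, $D$ is constant and diagonal, and

$$\ell_{i,m}=\theta^{\gamma-m}\big[f_m(t,\overline{x_{i,m}})-f_m(t,\overline{x_{0,m}})-\delta_{ml}u_0\big],$$

with $\delta_{ml}$ the Kronecker symbol. The term with $u_0$ is bounded by hypothesis. By Assumption 2, the rest is at most

$$\rho\sum_{k\le m}\Big(\theta^{(1-\alpha_{mk})(\gamma+1-k)-(m+1-k)}|\varepsilon_{i,k}|^{\alpha_{mk}}+\theta^{k-1-m}|\varepsilon_{i,k}|\Big)$$

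in absolute value. The first power of $\theta$ is nonpositive because $\gamma\le\nu$, and it is at most $-1$ when $\alpha_{mk}=1$. Hence $\|\ell\|\le C(1+\|\zeta\|^{\bar\alpha}+\theta^{-1}\|\zeta\|)$ for some $\bar\alpha<1$.

Let $F^\top Q+QF=-I$ and $V=\zeta^\top Q\zeta$. For large $t$,

$$\dot V\le\theta\big(-\tfrac12\|\zeta\|^2+C'\|\zeta\|+C'\|\zeta\|^{1+\bar\alpha}\big).$$

Thus $\zeta$ is bounded, which gives (4).

Assumption 1 implies $u_0=O(1+t)$. For $\theta=(1+t)^2$ we may therefore take $\gamma=\min\{\nu,l-\frac12\}$, and then $e_{i,m}\to0$ whenever $m\le l$ and $m<\nu+1$. For the last assertion take $\gamma=l$. •

## 4 Limits of High-Order Tracking for Hölder Dynamics

Throughout this section $\nu<l$. Fix a pair $(m,k)$ attaining the minimum in (2), and put

$$\alpha=\alpha_{mk},\qquad q=m+1-k,\qquad p=\frac q{1-\alpha}=\nu+1-k,\qquad\phi(r)=\operatorname{sgn}(r)\min\{|r|,1\}^\alpha.$$

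Note that $p\alpha=p-q=\nu-m>0$. Define $a,\kappa\in(0,\frac12)$ by

$$a^{1-\alpha}=\frac1{2p(p-1)\cdots(p-q+1)},\qquad\kappa=\frac{a^\alpha}2.$$

For $0\le s\le1$ these constants give

$$\frac{d^q}{ds^q}(as^p)=\kappa s^{\nu-m},\qquad\phi(as^p)=2\kappa s^{\nu-m}.\tag{5}$$

### 4.1 Regular Controllers

Our example, which satisfies Assumption 2 with $\rho=2$, is

$$f_m=\phi(x_{i,k}),\qquad f_j=0\quad(j\ne m).\tag{6}$$

We remove all restrictions on sensing and communication. Let $z$ be a controller state of any finite dimension, and let $X=(x_0,\dots,x_N,z)$. A controller is *regular* if it has the form

$$(u_1,\dots,u_N,\dot z)(t)\in\mathcal K\big(t,X(\cdot),u_0(\cdot)\big),$$

where $\mathcal K$ is defined on continuous paths and has the following properties:

- **(R1)** It depends only on the restrictions of the paths to $[0,t]$.
- **(R2)** It has nonempty convex values, and its graph is closed under locally uniform convergence of paths.
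- **(R3)** It is bounded whenever $t$ and the paths on $[0,t]$ are bounded.

This covers continuous time-varying dynamic feedback, with or without delays, and sliding-mode laws with $\operatorname{sgn}(0)=[-1,1]$. In particular it covers (3) and the controllers of [3].

**Theorem 2.** *Let $\nu<l$, and apply a complete regular controller to (1), (6). Fix any initial state and any follower $i$.*

*(a) If $\nu\le l-1$, there is a run with a bounded leader on which*

$$\limsup_{t\to\infty}\ \max_{j\le\lceil\nu\rceil+1}|e_{i,j}(t)|\ge\kappa/l!.$$

*(b) Let $\theta\ge1$ be nondecreasing with $\theta(t+1)=O(\theta(t))$. There is a run with a bounded leader on which at least one of the following three properties fails:*

$$\max_{j\le l}|e_{i,j}|\to0,\qquad e_{i,1}=o(\theta^{-\nu}),\qquad u_i=O(\theta^{l-\nu}).$$

The proof uses three lemmas. The first selects a parameter and a solution together, so that uniqueness of solutions is not needed.

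**Lemma 1.** *Let $\mathcal P\subset\mathbb R^l$ be nonempty, compact and convex. Let $G(t,X,P)$ satisfy (R1)–(R3), jointly in $P\in\mathcal P$, and let $\pi:C([0,T_1])\times\mathcal P\to\mathcal P$ be continuous. Given a continuous path on $[0,T_0]$ with $T_0<T_1$, there are $P\in\mathcal P$ and a continuation solving $\dot X\in G(t,X,P)$ such that either*

- *$X$ is unbounded on some $[T_0,T_*)$ with $T_*\le T_1$, or*
- *$X$ exists on $[T_0,T_1]$ and $\pi(X,P)=P$.*

**Proof:** For an integer $R$ exceeding the size of the given path, define $G_R$ by clipping each coordinate of $X$ to $[-R,R]$ before applying $G$. By (R3), $G_R$ has a bound $M_R$. The continuations that are $M_R$-Lipschitz on $[T_0,T_1]$ form a compact convex set $\mathcal X_R$. On $\mathcal X_R\times\mathcal P$ consider the map

$$(X,P)\mapsto\{Y\in\mathcal X_R:\dot Y(t)\in G_R(t,X,P)\text{ a.e. on }[T_0,T_1]\}\times\{\pi(X,P)\}.$$

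Its values are convex, and they are nonempty by measurable selection. Its graph is closed: along a convergent sequence the derivatives converge weakly, and Mazur's lemma with (R2) preserves the inclusion (see [15, Ch. 1]).

A closed-graph map from a nonempty compact convex subset of a Banach space to its nonempty convex subsets has a fixed point [16]. Call it $(X^R,P^R)$. If $\max|X^R|\le R$ for some $R$, the second alternative holds.

Otherwise, for each sufficiently large integer $r\le R$, stop $X^R$ when its norm first reaches $r$. Until then it solves the original inclusion and is $M_r$-Lipschitz. Along a diagonal subsequence $R\to\infty$, the parameters converge, and for every $r$ so do the stopping times and stopped paths. The limits extend one another, solve the inclusion by the same closure argument, and reach every such norm $r$. This is the first alternative. •

With $\mathcal P$ a single point, Lemma 1 shows that under a complete controller every run can be continued along any prescribed leader trajectory.

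Now fix an integer $n$ with $\nu+1\le n\le l+1$. Since $\nu>m$, we have $n\ge m+2$. The next lemma shows that the leader can either cause a large error or place the follower on the singular set.

**Lemma 2.** *In the setting of Theorem 2, take a run on $[0,T-1]$ with $u_0=\dot u_0=0$ at time $T-1$. It has a continuation to $[0,T]$ with the following properties:*

1. *On $[T-1,T]$, the input $u_0$ is smooth, vanishes near both ends, and satisfies $|u_0|+|\dot u_0|\le C_l(1+|x_0(T-1)|)$.*
2. *$|x_0(T)|\le3$, and $x_{0,j}(T)=0$ for $n\le j\le l$.*
3. *Either $\max_{j<n}|e_{i,j}(T)|\ge1$, or*

$$x_{i,1}(T)=\dots=x_{i,n-1}(T)=0.\tag{7}$$

**Proof:** Take a smooth nonzero $\chi\ge0$ with compact support in $(0,1)$. By controllability,

$$W=\int_0^1\chi(s)\,e^{Ss}\iota_l\iota_l^\top e^{S^\top s}\,ds$$

is invertible. Let $\mathcal P$ consist of the vectors with $|P_j|\le2$ for $j<n$ and $P_j=0$ for $j\ge n$. For $P\in\mathcal P$ and $0\le s\le1$, set

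$$u_0(T-s)=\chi(s)\,\iota_l^\top e^{S^\top s}W^{-1}\big(P-e^Sx_0(T-1)\big).$$

Property 1 holds. Every resulting leader trajectory satisfies

$$x_0(T)-P=\int_0^1e^{Ss}\iota_m\,\phi\big(x_{0,k}(T-s)\big)\,ds.$$

The entries of this vector have absolute value at most $1$, and those with index above $m$ vanish. This gives property 2.

Apply Lemma 1, letting $\pi_j(X,P)$ be $P_j-x_{i,j}(T)$ clipped to $[-2,2]$ for $j<n$, and zero for $j\ge n$. By completeness we obtain a run with $\pi(X,P)=P$.

If $x_{i,j}(T)>0$ for some $j<n$, the fixed-point equation forces $P_j=-2$. Then $x_{0,j}(T)\le-1$ and $e_{i,j}(T)>1$. The case $x_{i,j}(T)<0$ is symmetric. If neither case occurs, (7) holds. •

From (7), the follower can be carried away faster than a small $x_{i,n}$ can hold it back.

**Lemma 3.** *Let the run of Lemma 2 satisfy (7), and let $0<\tau\le1$. It has a continuation to $[0,T+1]$, with $u_0=0$ on $[T,T+1]$, such that*

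$$|e_{i,1}(T+\tau)|\ge\frac{\kappa\tau^\nu}{l!}\qquad\text{or}\qquad\operatorname*{ess\,sup}_{[T,T+\tau]}|e_{i,n}|\ge\kappa\tau^{\nu+1-n}.\tag{8}$$

**Proof:** Fix a leader trajectory on $[T,T+1]$ with $u_0=0$. By property 2, $x_{0,n}=0$ there, so $e_{i,n}=x_{i,n}$. Assume $x_{0,1}(T+\tau)\le0$. The other case is the mirror image, because $\phi$ is odd.

Write $s=t-T$. In the equation of follower $i$, replace $\phi(x_{i,k})$ by $\phi(\max\{x_{i,k},as^p\})$. Lemma 1 gives a solution of this modified loop that exists up to $s=\tau$ or else becomes unbounded. Let $\sigma\le\tau$ be the supremum of the times up to which it exists and satisfies

$$|x_{i,m+1}(T+s)|\le\kappa s^{\nu-m}.\tag{9}$$

For $s<\sigma$, (5) and (9) give

$$x_{i,1}^{(m)}=x_{i,k}^{(q)}\ge\kappa s^{\nu-m}.\tag{10}$$

Integrating $q$ times from (7) yields $x_{i,k}\ge as^p$. The modification is therefore inactive, and the solution is a run of the true loop for $s<\sigma$. By completeness it does not become unbounded at $\sigma$.

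If $\sigma=\tau$, integrating (10) $m$ times gives

$$x_{i,1}(T+\tau)\ge\frac{\kappa\tau^\nu}{\nu(\nu-1)\cdots(\nu-m+1)}\ge\frac{\kappa\tau^\nu}{l!}.$$

This implies the first alternative in (8).

Suppose $\sigma<\tau$. The states $x_{i,m+1},\dots,x_{i,n-1}$ form an integrator chain starting at zero, so

$$|x_{i,m+1}(T+s)|\le s^{n-m-1}\operatorname*{ess\,sup}_{[T,T+s]}|x_{i,n}|.\tag{11}$$

If $\sigma>0$, equality holds in (9) at $\sigma$. By (11), the essential supremum over $[T,T+\sigma]$ is at least $\kappa\sigma^{\nu+1-n}\ge\kappa\tau^{\nu+1-n}$.

If $\sigma=0$, the essential supremum over $[T,T+s]$ exceeds $\kappa s^{\nu+1-n}$ for arbitrarily small $s$. Local boundedness forces $n=\nu+1$, so $n\le l$. Then $x_{i,n}$ is continuous and $|x_{i,n}(T)|\ge\kappa$.

Both cases give the second alternative. Finally, keep the run up to $T+\sigma$ and continue it in the true loop along the fixed leader trajectory. •

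**Proof of Theorem 2:** Build the run on the successive windows $[T-1,T+1]$ with $T=1,3,5,\dots$. In each window apply Lemma 2. If (7) holds, apply Lemma 3. Otherwise continue with $u_0=0$. Every window ends with $|x_0|\le10$, so the leader is bounded by property 1.

For (a), take $n=\lceil\nu\rceil+1\le l$ and $\tau=1$. Every window then contains a time at which $\max_{j\le n}|e_{i,j}|\ge\kappa/l!$.

For (b), take $n=l+1$ and $\tau=\mu/\theta(T)$. Start with $\mu=1$, and halve $\mu$ after each window in which Lemma 3 gives its second alternative. In such a window,

$$\operatorname*{ess\,sup}_{[T,T+1]}|u_i|\ge\kappa\mu^{\nu-l}\theta(T)^{l-\nu}.$$

If this happens infinitely often, then $\mu\to0$ and $u_i$ is not $O(\theta^{l-\nu})$. Otherwise $\mu$ is eventually constant, and every later window has

$$\max_{j\le l}|e_{i,j}(T)|\ge1\qquad\text{or}\qquad|e_{i,1}(T+\tau)|\ge\frac{\kappa\mu^\nu}{l!}\,\theta(T+\tau)^{-\nu}.$$

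One of the first two properties then fails. •

**Corollary 1.** *The following statements are equivalent:*

1. *One regular controller, using only first states and neighbor messages, achieves tracking for all $f$ satisfying Assumption 2.*
2. *For each time-invariant $f$ satisfying Assumption 2, some regular controller with full information achieves tracking.*
3. *$\nu>l-1$, that is, $\alpha_{mk}>\dfrac{l-m-1}{l-k}$ for all $k\le m\le l-2$.*

*If the inputs must also be bounded on every run with a bounded leader, the equivalence holds with statement 3 replaced by $\nu\ge l$, that is, $\alpha_{mk}\ge\dfrac{l-m}{l+1-k}$ for all $k\le m\le l-1$.*

**Proof:** Theorem 1 gives 3 ⇒ 1, and 1 ⇒ 2 is immediate. Theorem 2(a) gives 2 ⇒ 3. For bounded inputs, use Theorem 2(b) with $\theta\equiv1$. •

**Remark 2.** The two tables of exponents are those that arise as sufficient conditions for observers in [6]. Theorems 1 and 2 also match away from the thresholds. If $\nu\le l-1$, the largest number of leading states that a regular controller can be guaranteed to track is exactly $\lceil\nu\rceil$. If $l-1<\nu<l$, the leader is bounded and $\theta=(1+t)^2$, the accuracy $O(\theta^{-\nu})$ in (4) is optimal for inputs of size $O(\theta^{l-\nu})$. •

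**Remark 3.** The lower bound uses non-uniqueness of solutions, but non-uniqueness alone does not prevent tracking. Solutions of (6) branch for every $\alpha<1$, including the exponents covered by Theorem 1. Note also that Remark 4 of [3] suggests designing with an approximation of $f$. The error floor in Theorem 2(a) applies however accurate that approximation is. •

### 4.2 Digital Controllers

A *digital* controller has fixed decision times $0=t_0<t_1<\cdots$ tending to infinity. At $t_j$ it reads the exact past of all states and of $u_0$. It then selects bounded measurable inputs for $[t_j,t_{j+1})$ by an arbitrary rule. Its runs exist for all time. Lemma 2 does not apply to it, but an unknown nonlinearity can place the singular point on the follower's path.

**Theorem 3.** *Let $N=1$ and $\nu\le l-1$. No digital controller achieves tracking for all time-varying $f$ satisfying Assumption 2, even if $f(t,0)=0$ and the leader rests at the origin.*

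**Proof:** Suppose one does, and drop the follower index. We construct $f$ and a run in stages, starting from $f=0$. At the start of a stage, $f$ vanishes after some time $T_0$ and the run is fixed on $[0,T_0]$. Continue it to a run $\bar x$ on $[0,\infty)$. By hypothesis $\bar x\to0$.

For a small $\delta\le\kappa/2$, choose $T'\ge T_0+1$ such that $|\bar x_l|\le\delta$ on $[T',\infty)$. Let $T$ maximize $|\bar x_k|$ on this half-line. Assume $A=\bar x_k(T)\ge0$, the other case being the mirror image.

Put $r=l-k\ge p$, so that $\bar x_k^{(r)}=\bar x_l$ on the half-line. The Landau–Kolmogorov inequality [17] gives $\sup|\dot{\bar x}_k|\le C_rA^{1-1/r}\delta^{1/r}$ there. Hence $s\sup|\dot{\bar x}_k|\le A+C_r^r\delta s^r$. Choosing $\delta$ with $C_r^r\delta\le a/2$, we get

$$\bar x_k(T+s)\ge-\tfrac12as^p,\qquad0\le s\le1.\tag{12}$$

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and zero outside $(-1,2)$. Add to $f_m$ the term

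$$g(t,x_k)=2\chi(t-T)\,\phi\big([x_k-\bar x_k(t)^+]^+\big).$$

It vanishes along the leader and along $\bar x$, so $\bar x$ is still a run on $[0,T]$.

From time $T$, run the controller with $g$ evaluated at $\max\{x_k,\bar x_k+as^p\}$, where $s=t-T\le1$. By (5) and (12), this value of $g$ is at least $2\kappa s^{\nu-m}$.

The difference $d=x-\bar x$ starts at zero. As long as $|d_l|\le\kappa$, we have $|d_{m+1}|\le\kappa s^{l-1-m}\le\kappa s^{\nu-m}$. Hence $d_k^{(q)}\ge\kappa s^{\nu-m}$ and $d_k\ge as^p$, so the solution is a true run. Thus a true run either reaches $|d_l|=\kappa$, where $|x_l|\ge\kappa/2$, or reaches $x_k(T+1)\ge a/2$. Continue it to time $T+2$ and begin the next stage.

The added terms are nonzero on disjoint time intervals, so their sum satisfies Assumption 2 with $\rho=2$. The resulting run does not tend to zero, a contradiction. •

## 5 Case Study

We now take one follower and the known nonlinearity $f_1=\phi(x_{i,1})$, $f_2=\dots=f_l=0$, with $0<\alpha<1$. Writing $y=x_{1,1}$ and $v=x_{1,2}$, the follower is

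$$\dot y=v+\phi(y),\qquad v^{(l-1)}=u_1.\tag{13}$$

The leader's variables are $y_0$ and $v_0$. For given $v$ and $y(0)$, the first equation has a minimal solution. That solution depends causally on $v$, so it produces a run under any digital controller.

**Theorem 4.** *Let $l\ge3$.*

*(a) If $\alpha\le1/2$, there are a smooth periodic leader and $\delta>0$ with the following property. For every initial state and every locally bounded input $u_1$, even one chosen with knowledge of the future, the minimal solution satisfies $\limsup_{t\to\infty}\max\{|e_{1,1}|,|e_{1,3}|\}\ge\delta$.*

*(b) If $\alpha>1/2$, one digital controller achieves tracking of all bounded leaders, with $u_1-u_0\to0$.*

**Proof of (a):** Use (5) with $m=k=1$, so that $p=\nu\le2$ and $\kappa=ap\ge a$. Put $\delta=a/4$ and

$$y_0(t)=\operatorname{sgn}(\sin\epsilon t)\exp(-1/\sin^2\epsilon t),\qquad v_0=\dot y_0-\phi(y_0).$$

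Both $y_0$ and $\phi(y_0)$ are smooth, so this defines a smooth periodic leader. Choose $\epsilon>0$ so small that $|\dot y_0|\le\delta$ and $|\dot v_0|\le\delta$.

Suppose $|e_{1,1}|\le\delta$ and $|e_{1,3}|\le\delta$ from some time on. Since $\delta<\exp(-1)$, the follower must later pass from positive to negative $y$. Let $T$ be its first zero during such a passage. Then $v(T)=\dot y(T)\le0$ and $|\dot v|\le2\delta\le\kappa$. Therefore $v(T+s)\le\kappa s\le\kappa s^{p-1}$ for $0\le s\le1$.

By (5), $w=-as^p$ satisfies $\dot w\ge v+\phi(w)$. A minimal solution lies below every supersolution with the same initial value [18, Ch. III], so $y(T+1)\le-a=-4\delta$. But $|y_0(T)|\le\delta$ gives $|y_0(T+1)|\le2\delta$. This contradicts $|e_{1,1}|\le\delta$. •

**Proof of (b):** The controller follows a delayed copy of the leader and plans backward in time, an idea familiar from stable inversion [19]. It perturbs each plan so that the forward solution is unique. We first prove four facts about $\dot y=v+\phi(y)$.

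*Fact 1 (backward stability).* Let $y,\tilde y$ be solutions for $v,\tilde v$. Since $\phi$ is nondecreasing, $\frac d{dt}|y-\tilde y|\ge-|v-\tilde v|$ almost everywhere. Thus

$$|y-\tilde y|(s)\le|y-\tilde y|(t)+\int_s^t|v-\tilde v|,\qquad s\le t.\tag{14}$$

In particular, backward solutions are unique and depend continuously on the data.

*Fact 2 (moving an endpoint).* Let $y$ be a solution on $[s,t]$, and let $\beta\ge0$ be smooth, supported in $(s,t)$, with integral $1$. For each $\eta$ there is $\lambda$ with $|\lambda|\le|\eta|$ such that a solution for $v+\lambda\beta$ joins $y(s)$ to $y(t)+\eta$.

To see this, assume $\eta>0$, the other sign being symmetric. Let $y+d_\lambda$ be the backward solution from $y(t)+\eta$. Backward uniqueness gives $d_0(s)\ge0$. If $d_\eta(s)>0$, then $d_\eta$ stays positive and $\dot d_\eta\ge\eta\beta$, which gives the contradiction $d_\eta(t)>\eta$. Hence $d_\eta(s)\le0$, and the intermediate value theorem provides $\lambda$.

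*Fact 3 (forward uniqueness).* If $v\in C^1$ has only simple zeros, forward solutions are unique.

Only points with $y=0$ need attention, so shift such a point to time $0$. If $v(0)\ne0$, every solution equals $v(0)s+o(s)$ as $s\downarrow0$. If $v(0)=0$, then $Y(s)=\max_{[0,s]}|y|$ satisfies $Y\le Cs^2+sY^\alpha$. Since $\alpha>1/2$, this gives $Y=O(s^2)$ and $\phi(y)=o(s)$. Hence $y=\dot v(0)s^2/2+o(s^2)$.

In both cases, for small $s>0$ all solutions have the same sign and satisfy $|y|\ge C^{-1}s^2$. Any two of them obey $|\phi(y)-\phi(\tilde y)|\le C's^{2\alpha-2}|y-\tilde y|$. The coefficient is integrable, so Gronwall's inequality shows that they coincide.

*Fact 4 (removing multiple zeros).* Let $y$ be a solution for $v\in C^l$ on $[t_j,t_{j+2}]$, with $(v,\dot v)(t_j)\ne0$. There is a smooth perturbation of $v$, supported in $(t_j,t_{j+2})$ and arbitrarily small in $C^l$, after which $v$ has only simple zeros on $[t_j,t_{j+1}]$ and some solution has the same two end values as $y$.

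To construct it, choose $t_j<t'<t''<t_{j+1}$ with $(v,\dot v)\ne0$ on $[t_j,t'']$. Let $\psi$ be smooth, supported in $(t',t_{j+2})$ and equal to $1$ on $[t'',t_{j+1}]$. By Sard's theorem, $v+\mu\psi$ has only simple zeros on $[t'',t_{j+1}]$ for almost every $\mu$. By (14), the backward solution from $y(t_{j+2})$ moves by $O(|\mu|)$ at $t'$. Fact 2 on $[t_j,t']$ joins it to $y(t_j)$ with $\lambda=O(|\mu|)$. For small $\mu$, the condition $(v,\dot v)\ne0$ on $[t_j,t'']$ persists.

*The reference.* Set $t_1=10$, $t_{j+1}=t_j+1/\log t_j$ and $\omega(t)=t-3/\log t$. For $t\ge10$ let $y_r=y_0\circ\omega$ and $v_r=v_0\circ\omega$. The map $\omega$ is increasing and $\omega(t_{j+2})\le t_j$. Hence at time $t_j$ the reference is known up to $t_{j+2}$. Because the leader is bounded,

$$y_r-y_0\to0,\qquad v_r^{(h)}-v_0^{(h)}\to0\quad(0\le h\le l-1),\qquad\dot y_r=v_r+\phi(y_r)+O(1/t).\tag{15}$$

*The invariant.* The controller keeps a plan $v=v_r+w$ with $w$ smooth. At each $t_j$, $j\ge1$, it maintains these conditions:

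- The plan matches the follower's $v,\dots,v^{(l-2)}$, and $(v,\dot v)(t_j)\ne0$.
- The function $w$ vanishes from $t_{j+1}$ on.
- A solution for the plan joins the follower's present $y(t_j)$ to $y_r(t_{j+1})$.

To initialize, apply a constant input on $[0,t_1)$ that makes $v(t_1)\ne0$. At $t_1$, choose $w$ to satisfy the first two conditions. Then apply Fact 2 to any forward solution on $[t_1,t_2]$ to obtain the third.

*The step at $t_j$.* By (14) and (15), the backward solution from $y_r(t_{j+2})$ arrives at $y_r(t_{j+1})+\eta_j$ with $\eta_j=O(1/t_j)$. Apply Fact 2 on $[t_j,t_{j+1}]$, using a rescaled copy of one fixed bump. This adds to $w$ a term of $C^l$ norm $O(t_j^{-1}\log^{l+1}t_j)$, and a solution now joins $y(t_j)$ to $y_r(t_{j+2})$.

Next apply Fact 4 with a perturbation of $C^l$ norm at most $1/t_j$, and use $u_1=v^{(l-1)}$ on $[t_j,t_{j+1})$. By Fact 3, the follower moves along the planned solution. The invariant therefore holds at $t_{j+1}$.

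*Convergence.* At most two steps contribute to $w$ at any time, so $w$ and its first $l$ derivatives tend to zero. The solution planned at $t_j$ meets $y_r$ at $t_{j+2}$, so (14) and (15) give $y-y_r\to0$. By (15), all tracking errors and $u_1-u_0$ tend to zero. •

Theorems 1, 2 and 4 settle the tracking of bounded leaders for (13) in each of the following classes:

| Controller class | Tracking is possible if and only if |
|---|---|
| Regular, with bounded input | $\alpha\ge(l-1)/l$ |
| Regular | $\alpha>(l-2)/(l-1)$ |
| Digital, with or without bounded input | $\alpha>1/2$ |

For example, take $l=4$ and $\alpha=3/5$. No continuous or Filippov-type controller achieves tracking, however large its inputs, while a digital controller does so with $u_1-u_0\to0$. That digital controller needs exact data, and we make no claim about its robustness.

## 6 Conclusion

We determined how far the Lipschitz assumption in high-order tracking of a driven leader can be relaxed. For regular controllers, all states can be tracked throughout a Hölder class exactly when $\nu>l-1$, and with bounded inputs for bounded leaders exactly when $\nu\ge l$. First-state measurements attain these limits, so additional sensors, messages or model knowledge cannot improve them. Digital control does not lower the first threshold for unknown time-varying nonlinearities, but on the known example (13) its threshold is $1/2$ for every order. It remains open whether, for $l\ge4$, digital controllers can track under every known triangular nonlinearity of exponent above $1/2$.
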